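# Deciding the equivalence of unambiguous two-track simple matrix grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one can decide whether two linear simple matrix grammars give every word the same finite number of derivations, provided that each strongly connected part of either grammar writes at no more than two places of the sentential form. The degree is arbitrary, and neither evenness nor separating symbols are required. Hence, equivalence is decidable for the unambiguous grammars of this kind, among them all unambiguous equal matrix grammars of degree two. The same holds for unambiguous real-time automata that use pushdowns and queues in a bounded number of phases, each of which only writes to, or only deletes from, one store.

## 1 Introduction

Angluin's learning model [2] presupposes a teacher who answers equivalence queries. Fernau [8] extended her algorithm to even linear simple matrix grammars and showed that such a teacher can be implemented [8, Theorem 3.9]. The reason is evenness: in normal form, the length of a word determines the step in which each letter is produced, so grammars can be compared through their control words. He observed that other fixed ratios can be treated likewise, but his arguments do not cover all ratios at once. Without evenness, equivalence is undecidable already for the equal matrix grammars [20] of degree two [12]. Since Fernau's learner produces unambiguous grammars, it is natural to ask whether unambiguity alone suffices.

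If the boundaries between the growing parts of a word are marked, this is a question about multitape automata. Harju and Karhumäki [10] settled it by deciding *multiplicity equivalence*, that is, whether every input has equally many runs in two automata. Worrell [22] gave another proof using matrix substitutions. Without markers, two equivalent grammars may divide the same word at unrelated places, and these arguments fail.

For context-free grammars, Balaji et al. [3] record multiplicity equivalence as open and note that linear grammars with a centre marker are covered by [10]. Language equivalence is decidable for deterministic pushdown automata [21, 19], and between an unambiguous grammar and a finite automaton [18]. Makarov [16] explains why matrix substitutions alone do not go further: the difference of two grammars might be a polynomial identity of very large matrices.

In this paper, we dispense with both evenness and markers when the loops of a grammar write at two places at a time. We call such grammars *two-track* grammars. Their dependencies may nest or cross, and their growth ratios may depend on the letters written. We obtain the following results.

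- Multiplicity equivalence is decidable for two-track grammars of all degrees in which every word has finitely many derivations. The two-track condition holds for all equal matrix grammars of degree two and for all linear grammars.
- The same holds for real-time automata with pushdowns and queues and a bounded number of phases.
- For unambiguous devices of these kinds, equivalence queries can be answered algorithmically.

We do not settle the question for loops that write at three or more places. In particular, our theorem does not contain Fernau's. Our bounds are computable, but we claim no efficiency.

The proof feeds a long periodic word into the difference of two grammars and studies the poles of the resulting generating function. Some poles reveal the position of the second track and thereby act as the missing marker. The others are controlled by linear algebra over a skew field. Several ingredients are borrowed: skew fields from [10], position-indexed variables from identity testing [9], block triangular evaluation and expansion around a matrix point from [14], and the treatment of algebraic algebras from Jacobson [13] and Shirshov [15]. Recovering a function from residues that are simpler objects of the same kind is familiar from [5].

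Section 2 gives definitions. Section 3 translates grammars into a normal form for weighted series, and Section 4 proves the main theorem. Section 5 returns to learning, and Section 6 lists open questions.

## 2 Definitions and examples

The empty word is $\lambda$, and $x^R$ is the mirror image of $x$. A *linear simple matrix grammar of degree $n$* [17] has a start symbol $S$, disjoint nonterminal alphabets $V_1,\dots,V_n$, a terminal alphabet $\Sigma$ and finitely many matrices of the forms

1. $(S\to A_1\cdots A_n)$,
2. $(A_1\to x_1B_1y_1,\dots,A_n\to x_nB_ny_n)$,
3. $(A_1\to x_1,\dots,A_n\to x_n)$,

where $A_i,B_i\in V_i$ and $x_i,y_i\in\Sigma^*$. The rules of a matrix are applied simultaneously. If all $y_i$ are empty, we have an *equal matrix grammar*.

Let $m_G(w)$ be the number of sequences of matrices that derive $w$ in $G$. We call $G$ *proper* if $m_G$ is everywhere finite, and *unambiguous* if $m_G\le1$.

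A grammar of degree $n$ has $2n$ *tracks*, the left and right side of each component. A matrix of the second form *uses* a track if the corresponding $x_i$ or $y_i$ is nonempty. The *graph* of $G$ has the tuples $(A_1,\dots,A_n)$ as vertices and the matrices of the second form as edges. We keep only those that occur in terminal derivations. Thus $G$ is proper iff every cycle uses some track.

We call $G$ a *two-track grammar* if the edges inside each strongly connected component use at most two tracks altogether. The pair may differ from one strongly connected component to another.

**Example 2.1** The matrices
$$(S\to AB),\quad (A\to aA,\,B\to aB),\quad (A\to bA,\,B\to bbB),\quad (A\to\lambda,\,B\to\lambda)$$
generate $\{w\,h(w)\}$ unambiguously, where $h(a)=a$ and $h(b)=bb$. The grammar has no fixed ratio.

**Example 2.2** Take $(S\to AB)$, $(A\to C,\,B\to D)$, $(C\to\lambda,\,D\to\lambda)$ and, for every letter $a$, the matrices $(A\to A,\,B\to aBa)$ and $(C\to aC,\,D\to aD)$. This two-track grammar generates $\{uvuv^R\}$, in which a copy crosses a mirror image.

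**Example 2.3** The words of length divisible by six have an unambiguous equal matrix grammar writing three letters per step in each of two components. They have another one writing two and four letters. These grammars never divide a nonempty word at the same place.

## 3 A normal form

### 3.1 Systems

Let $K$ be a field of characteristic zero. A *unary factor* and a *binary factor* of dimension $n$ are formal series of the respective forms
$$\alpha\Big(P-\sum_aR_a\,a\Big)^{-1}\beta,\qquad \alpha\Big(P-\sum_aL_a(a\otimes1)-\sum_aR_a(1\otimes a)\Big)^{-1}\beta .$$
Here $P,L_a,R_a$ are $n\times n$ matrices over $K$, $P$ is invertible, and $\alpha,\beta$ are vectors. Taking coefficients, we regard factors as functions of one or two words. They are the behaviours of weighted one-tape and two-tape automata.

We use three standard facts [4]. One may assume $P=I$. Transposition gives the *mirror image* of a factor, in which all arguments are reversed. Products of factors are factors, where a unary factor may be placed on either tape.

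A *term* with $r$ arguments consists of a scalar, finitely many factors and $r$ *patterns* $\pi_1,\dots,\pi_r$. Each argument of each factor is a separate word variable, called a *segment*. A segment is called unary or binary according to its factor. A pattern is a sequence of segments, each possibly reversed, and every segment occurs exactly once in $\pi_1,\dots,\pi_r$.

The value of the term at $(w_1,\dots,w_r)$ is a sum over all assignments of words to segments that turn each $\pi_i$ into $w_i$. Each assignment contributes the scalar times the product of the factors. A *system* is a finite sum of terms. Its *size* is the sum of $|\Sigma|$, $r$, the number of terms and the dimensions of all factors.

**Theorem 3.1** *There is a computable function $b$ with the following property. If a system of size $s$, over any field of characteristic zero, vanishes on all tuples of total length at most $b(s)$, then it vanishes identically.*

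The proof occupies Section 4. Throughout, *bounded* means bounded by a computable function of the size of the given system, independently of the field and the weights.

**Lemma 3.2** *For every proper two-track grammar $G$, one can construct a system over $\mathbb Q$ with one argument whose value is $m_G$.*

**Proof:** Classify derivations by their first and last matrix and by the edges that lead between different strongly connected components. There are finitely many classes, and each yields one term.

The fixed words written by these matrices are unary factors. The paths between two given vertices of one strongly connected component give a binary factor, or a unary factor or scalar if fewer tracks are used. To obtain it, subdivide edges so that each writes at most one letter, and reverse the words on right tracks. The edges that write nothing form a nilpotent matrix $E$, and we put $P=I-E$.

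For each component of the sentential form, the pattern lists its left segments in order of derivation, its terminal word, and its reversed right segments in the opposite order. □

### 3.2 Cutting and summing

We need two operations on a system $F$. Both apply to any argument.

*Cutting.* For a letter $a$, the function $F(w'aw'',w_2,\dots,w_r)$ is a system with $r+1$ arguments. To see this, distinguish cases by the segment containing the displayed $a$. If $Q$ is the inverse matrix defining a binary factor, then
$$Q(u'au'',v)=\sum_{v=v'v''}Q(u',v')\,L_a\,Q(u'',v'').$$
After expanding the matrix product, the factor is replaced by two *pieces*, one on $(u',v')$ and one on $(u'',v'')$. Cuts of the second tape and of unary factors are analogous.

*Summing.* For a tuple $X=(X_a)_{a\in\Sigma}$ of square matrices, let $X(w)$ be the product along $w$. A *test* is a series $\rho(w)=\gamma X(w)\gamma'$, where all entries are polynomials in commuting indeterminates and all sufficiently long products $X(w)$ have zero constant term. Noncommutative polynomials are tests, and so are products of tests.

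For a test $\rho$, the sum $\sum_x\rho(x)F(x,w_2,\dots,w_r)$ converges as a formal power series. It is a system over the field of rational functions in the indeterminates. Indeed, write $X(x)$ as the product over the segments of $\pi_1$, expand into entries, and sum each factor separately. A unary factor in $\pi_1$, a binary factor with only its first segment in $\pi_1$, and a binary factor with both segments in $\pi_1$ yield, respectively, entries of the inverses of
$$\begin{aligned}&P\otimes I-\textstyle\sum_aR_a\otimes X_a,\\ &P\otimes I-\textstyle\sum_aL_a\otimes X_a-\sum_a(R_a\otimes I)\,a,\\ &P\otimes I\otimes I-\textstyle\sum_aL_a\otimes X_a\otimes I-\sum_aR_a\otimes I\otimes X_a .\end{aligned}\tag{1}$$
For reversed segments, use the transposed tuple. Thus every factor that meets $\pi_1$ becomes unary or scalar, and the others are unchanged.

Summing out all arguments against tests gives a value $\langle F;\rho_1,\dots,\rho_r\rangle$.

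**Lemma 3.3** *Attaching a fixed word of bounded length to an end of an argument, or replacing an argument by such a word, yields a system of bounded size. The number of binary factors per term does not increase.*

**Proof:** Replacing an argument is a case of summing. To attach a letter, cut at this letter and replace the outer part by $\lambda$. One of the two pieces meets the outer part and so does not remain binary. □

**Lemma 3.4** *For tests $\rho_i$ of bounded dimension, there is a bounded $N$ such that $\langle F;\rho_1,\dots,\rho_r\rangle=0$ whenever $F$ vanishes up to total length $N$.*

**Proof:** Multiply all matrices of the tests by a new indeterminate $\varepsilon$. The value becomes $\sum_nf_n\varepsilon^n$, where $f_n$ is the contribution of the tuples of total length $n$. By (1), this is a quotient of polynomials of bounded degree in $\varepsilon$. If enough initial $f_n$ vanish, the numerator is zero. □

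## 4 Deciding equivalence

Call a segment *open* if it is unreversed and has only unary segments to its left, or reversed and has only unary segments to its right. A binary factor is *exposed* if both of its segments are open. We consider two classes of systems with $r$ arguments.

- In $\mathcal P(p,r)$, every term has at most $p$ binary factors.
- In $\mathcal E(p,r)$, every term has at most $p$ binary factors, apart from at most one exposed factor.

A class is *testable* if Theorem 3.1 holds for it. We say that $F$ vanishes on *short* tuples if it vanishes up to a sufficiently large bounded length. Each use of this hypothesis imposes one more computable lower bound on that length.

### 4.1 Auxiliary results

Let $K$ be algebraically closed. A *rational expression* is built from $K$ and $\Sigma$ by sums, products and inverses. It is *legal* if it is defined at some tuple of square matrices over $K$. Two legal expressions are identified if they agree wherever both are defined.

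**Fact 4.1** *The legal expressions form a skew field $U$, the free field, in which $K$ is central [1, 6]. A legal expression is defined at some tuple whose dimension is at most a computable function of the length of the expression [11, 7].*

A tuple is *generic* if its entries are independent indeterminates. By taking direct sums, we find for each length a computable $d$ such that all legal expressions up to this length are defined at a generic $d\times d$ tuple. They are then defined at every block triangular tuple whose diagonal blocks are generic of size $d$. Equalities in $U$ between them hold at such tuples.

A product $x_1\cdots x_k$ of nonempty words is *$k$-divided* if every nontrivial permutation of its factors gives a lexicographically smaller word.

**Fact 4.2** (Shirshov, see [15, Chapter 7]) *Given $\Sigma,k,\nu$, there is $N_0$ such that every word of length $N_0$ contains a $k$-divided word or the $\nu$-th power of a nonempty word.*

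Such an $N_0$ can be found by search.

**Lemma 4.3** *Given $\Sigma$ and $\nu\ge1$, one can compute $N_0,N_1$ with the following property. Assign a monic polynomial $D_z$ of degree $\nu$ to every $z\in K\langle\Sigma\rangle$ without constant term. Let $J$ be the span of all $u_0D_z(z)u_1$, where $u_0,u_1$ are words and $|u_0|,|u_1|,\deg z\le N_1$. Then every word of length $N_0$ is congruent modulo $J$ to a linear combination of shorter words.*

**Proof:** Summing over the permutations of $\{0,\dots,\nu\}$, put
$$c(x,y)=\sum_\sigma\operatorname{sgn}(\sigma)\,x^{\sigma(0)}y\,x^{\sigma(1)}y\cdots y\,x^{\sigma(\nu)} .$$
This polynomial is nonzero and homogeneous, say of degree $k$. Its full linearization $\tilde c(x_1,\dots,x_k)$ is nonzero. After renaming variables, we may assume that $x_1\cdots x_k$ occurs in it. Take $N_0$ from Fact 4.2 and put $N_1=(k+1)N_0$.

The sum $c(z,y)$ is alternating in $1,z,\dots,z^\nu$, so it is unchanged when $z^\nu$ is replaced by $D_z(z)$. The values of $\tilde c$ are linear combinations of values of $c$ at sums of the arguments. Hence $u_0\tilde c(x_1,\dots,x_k)u_1\in J$ whenever $u_0x_1\cdots x_ku_1$ has length $N_0$ and the $x_i$ are nonempty.

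A $k$-divided factor can therefore be replaced by lexicographically smaller ones, and a power $z^\nu$ by lower powers. Induction on the lexicographic order finishes the proof. □

### 4.2 Removing an exposed factor

**Proposition 4.4** *Let $r\ge1$. If $\mathcal P(p,r)$ and $\mathcal E(p,r-1)$ are testable, then so is $\mathcal E(p,r)$.*

**Proof:** Let $F\in\mathcal E(p,r)$ vanish on short tuples. Number the $2r$ ends of the arguments, and let $\mu_{i,a}$ denote multiplication of a series by the letter $a$ at end $i$.

Multiply each designated exposed factor by the unary factors that separate it from the ends. It then reads inwards from two distinct ends. For a term without such a factor, use the constant $1$. Taking the direct sum over all terms, we obtain
$$F=\alpha H,\qquad H=h+\sum_{i,a}M_{i,a}\,\mu_{i,a}H .$$
Here $\alpha\in K^n$, the $M_{i,a}$ are matrices over $K$, $n$ is bounded, and $h$ is a column of systems in $\mathcal P(p,r)$.

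Adjoin indeterminates $\xi_{i,a,k}$, $k\in\mathbb Z$, to $K$, obtaining a field $K'$. Let $\mathcal O=K'[S_1,\dots,S_{2r}]$ be the skew polynomial ring in which the $S_i$ commute with each other,
$$S_i\,\xi_{i,a,k}=\xi_{i,a,k+1}\,S_i ,$$
and $S_i$ commutes with the indeterminates of other ends. Put $M=\sum_{i,a}M_{i,a}\xi_{i,a,1}S_i$. We claim that, for some bounded $m$,
$$\alpha M^m=\sum_{k<m}g_k\,\alpha M^k,\tag{2}$$
with $g_k\in\mathcal O$ homogeneous of degree $m-k$.

Let $\mathcal N_k\subseteq\mathcal O^n$ be the left submodule generated by $\alpha,\dots,\alpha M^k$, with $\mathcal N_{-1}=0$, and fix a monomial order. As long as $\mathcal N_k\ne\mathcal N_{k-1}$, choose a homogeneous element of degree $k$ in $\mathcal N_k\setminus\mathcal N_{k-1}$ with least leading monomial. This monomial is not a multiple of an earlier chosen one, since otherwise we could cancel it.

By Dickson's lemma, every sequence of monomials with this property is finite. As the $k$-th monomial has degree $k$, these sequences form a finitely branching tree. By König's lemma the tree is finite, so its height can be computed. This proves (2).

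Put $q=1-\sum_kg_k=\sum_eq_eS^e$, so that $q_0=1$. By (2),
$$q\alpha=y(I-M),\qquad\text{where}\quad y=\sum_{j<m}\alpha M^j-\sum_{k<m}g_k\sum_{j<k}\alpha M^j=\sum_ey_eS^e$$
has degree less than $m$.

For $e\in\{0,\dots,m\}^{2r}$, define $F[e](w)$ by attaching to each end $i$ of $w$ the linear forms $\sum_a\xi_{i,a,k}\,a$ for $k=e_i+1,\dots,m$, listed from the outside inwards, and evaluating $F$ multilinearly. Define $H[e]$ and $h[e]$ likewise. If all $e_i<m$, then
$$H[e]=h[e]+\sum_{i,a}M_{i,a}\,\xi_{i,a,e_i+1}\,H[e+1_i],$$
where $1_i$ is the $i$-th unit vector. Multiplying by $y_e$ and summing gives
$$F[0]+\sum_{e\ne0}q_eF[e]=\sum_ey_e\,h[e].\tag{3}$$
By Lemma 3.3, the right side is a system of bounded size in $\mathcal P(p,r)$ over $K'$. The left side vanishes on short tuples. Hence both vanish identically.

Replacing an argument of $F$ by a word shorter than $2m$ gives a system in $\mathcal E(p,r-1)$, which vanishes as well. So if $F\ne0$, all words in a shortest tuple with nonzero value have length at least $2m$. Remove $m$ letters from each end of this tuple and evaluate (3) at the result. All $F[e]$ with $e\ne0$ vanish by minimality, whereas $F[0]$ is a nonzero polynomial in the $\xi_{i,a,k}$. This is a contradiction. □

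### 4.3 Exposing a factor

**Proposition 4.5** *Let $p,r\ge1$. If $\mathcal P(p,r-1)$ and all $\mathcal E(p-1,r')$ with $r'\le r+1$ are testable, then so is $\mathcal P(p,r)$.*

**Proof:** Let $F\in\mathcal P(p,r)$ vanish on short tuples. We may assume that $K$ is algebraically closed.

**Step 1: Choosing the polynomials $D_z$.** For each letter $a$, cut the first argument to obtain $F(xaw_1,w_2,\dots,w_r)$. By passing to mirror images, we may assume that the cut segment is unreversed. There are three kinds of terms.

1. The cut segment and all segments to its left are unary.
2. The cut segment is binary, and all segments to its left are unary.
3. Some segment to the left of the cut segment is binary.

In a term of the first kind, the factors in $x$ multiply to one unary factor $\alpha T(x)\beta$, where $T$ is a morphism into matrices over $K$. Given $z\in K\langle\Sigma\rangle$, associate with this term the characteristic polynomial of $T(z)$.

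In a term of the second kind, the cut leaves pieces on $(u',v')$ and $(u'',v'')$. Multiply the first by the unary factors in front of $u'$, obtaining a binary factor $\Xi(x,v')$ with $P=I$. Then
$$\sum_{v'}\Xi(x,v')\,v'=\alpha R^*T(x)\beta,\qquad R^*=\Big(I-\sum_bR_b\,b\Big)^{-1},\qquad T(b)=L_bR^*.$$
Regard $T$ as a morphism into $n\times n$ matrices over $U$, acting on rows.

Start with $V=U^n$. While $T(z)-c$ is not surjective on $V$ for some $c\in K$, replace $V$ by $V(T(z)-c)$. This stops after at most $n$ steps. Associate with the term the product of the linear polynomials used.

Let $D_z$ be the product of all associated polynomials, over all letters and terms. Multiply it by a power of its variable to make its degree a number $\nu\ge1$ that is *bounded independently of $z$*. For a term of the second kind, the row space of $D_z(T(z))$ is the final $V$. Choosing a basis of $V$ gives matrices $B,C,T'$ over $U$ with
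$$D_z(T(z))=CB,\qquad B\,T(z)=T'B,\qquad T'-c\ \text{ invertible for all }c\in K.\tag{4}$$

Take $N_0,N_1$ from Lemma 4.3. Fix $u_0,u_1,z$ as in that lemma, and a letter $a$. Steps 2–5 prove that, for all $w_1,\dots,w_r$,
$$F\big(u_0D_z(z)u_1\,a\,w_1,\,w_2,\dots,w_r\big)=0.\tag{5}$$

**Step 2: A generating function.** Put
$$\Gamma(w_1,\dots,w_r)=\sum_{j\ge0}t^j\,F\big(u_0D_z(z)z^ju_1\,a\,w_1,\,w_2,\dots,w_r\big).$$
This arises by summing out $x$ against a test of bounded dimension, so $\Gamma$ is a system of bounded size over $K(t)$.

By (1), $t$ occurs only in scalars and in unary factors. The scalars have bounded degree and are regular at $0$. The unary factors in question, which we call *$t$-factors*, are built from inverses of matrices
$$A(t)=P(t)-\sum_bR_b\,b ,$$
where $P(t)$ is polynomial of bounded degree and $P(0)$ is invertible.

Terms of the first kind disappear by the Cayley–Hamilton theorem. Write $\Gamma=\Gamma_2+\Gamma_3$ for the other two kinds.

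- A term of $\Gamma_2$ has a single $t$-factor, on $v'$. It also has the binary factor on $(u'',v'')$, and $u''$ begins the first pattern.
- We have $\Gamma_3\in\mathcal P(p-1,r)$. Indeed, a factor with a whole segment in $x$ leaves no binary piece, and every other factor leaves at most one.

**Step 3: Choosing a matrix size.** Each $A(0)$ is invertible over $U$, so $A(t)$ is invertible over $U(t)$. For $c\in K\cup\{\infty\}$, let $\vartheta$ be $t-c$ or $1/t$, respectively, and expand
$$A(t)^{-1}=\sum_{i\ge-k}C_i\,\vartheta^i .\tag{6}$$
Euclid's algorithm in $U[t]$ triangularizes $A(t)$ with a bounded number of operations in $U$. Hence $k$ can be chosen bounded, and we take $k\ge\deg P$. For each bounded $l$, the entries of $C_{-k},\dots,C_l$ have legal expressions of bounded length. These bounds do not depend on $c$.

Suppose that $l\ge k$ and these expressions are defined at a tuple $X$. The identity $A\sum_{i\le l}C_i\vartheta^i=I+O(\vartheta^{l+1-k})$ then holds at $X$. Writing $A(t,X)=P(t)\otimes I-\sum_bR_b\otimes X_b$, we obtain
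$$A(t,X)^{-1}=\sum_{i\le l}C_i(X)\,\vartheta^i+O(\vartheta^{l+1-2k}).\tag{7}$$
Fix a bounded $l$ so large that these errors do not affect the residue at $c$ of any term of $\Gamma$ multiplied by $dt/t$.

By Gaussian elimination, the entries of $R^*,B,C,T'$ and $(T'-c)^{-1}$ also have legal expressions of bounded length, uniformly in $c$. By Fact 4.1, there is a bounded $d$ such that all expressions mentioned in this step are defined at generic $d\times d$ tuples.

For a generic tuple $W$, let $[W]_{ij}$ be the test $w\mapsto W(w)_{ij}$. A *probe* is a test
$$\psi=[W^0]_{i_0j_0}\;a_1\;[W^1]_{i_1j_1}\;a_2\cdots a_m\;[W^m]_{i_mj_m},$$
where $m\ge0$ is *arbitrary* and the $a_g$ are letters. We call the factors $[W^g]_{i_gj_g}$ its *gaps*. The probe is an entry of $X(w)$ for a block bidiagonal tuple $X$ with diagonal blocks $W^0,\dots,W^m$. All our expressions are defined at $X$ and at its transpose. We suppress the transposes needed for reversed segments.

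Take probes $\psi_1,\dots,\psi_r$ with independent generic tuples in all gaps, and put
$$f(t)=\langle\Gamma;\psi_1,\dots,\psi_r\rangle .$$
By (1), $f$ is a sum of products of scalars from $K(t)$, entries of matrices $A(t,X)^{-1}$, and quantities independent of $t$. It is regular at $0$.

Since $X$ is block triangular, each finite pole of $f$ is a pole of a scalar or a root of some $\det A(t,W^g)$. Let $\Lambda$ be the set of all these poles and roots that lie in $K$. It is independent of the probes, has bounded size and does not contain $0$.

**Step 4: All finite poles of $f$ lie in $\Lambda$.** Let $\tau\notin K$ be a root belonging to a gap $[Z]_{ij}$, flanked by letters $b$ and $b'$. Consider
$$\Gamma'(\dots,w',w'',\dots)=\sum_xZ(x)_{ij}\;\Gamma(\dots,w'\,b\,x\,b'\,w'',\dots).$$
For a first or last gap, omit $w'b$ or $b'w''$, respectively. By cutting and summing, $\Gamma'$ is a system of bounded size over $K(t,Z)$.

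Every $P(\tau)$ is invertible, because $\tau$ is transcendental over $K$. So the values of a term of $\Gamma'$ are regular at $\tau$ unless a piece of a $t$-factor was summed out with $x$. Call the terms where this happened *critical*. We make two observations about them.

*Each binary factor of $\Gamma$ leaves at most one binary piece.* The pattern of $x$ contains a piece of a $t$-factor, so no binary segment contains both $b$ and $b'$. Whenever a binary segment is cut, one of its two parts therefore lies in $x$, and all pieces on that side of the cut become unary or scalar. Any two pieces of a factor lie on opposite sides of some cut, so at most one remains binary.

*In a critical term coming from $\Gamma_2$, a remaining binary piece of the factor on $(u'',v'')$ is exposed.* Move backwards from the beginning of its first segment. We pass only parts of $u''$, which are now unary, until we reach the end of an argument. Moving backwards from the beginning of its second segment, we pass only parts of $v''$ and $v'$, again unary. Some part of $v'$ lies in $x$, so we reach a cut before leaving $v'v''$. Thus both segments are open.

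It follows that the critical terms form a system in $\mathcal E(p-1,r')$ with $r'\le r+1$. Expand them at $t=\tau$. Their scalars have poles of bounded order. The first boundedly many Taylor coefficients of a $t$-factor are unary factors of bounded dimension, since $P(\tau)$ is invertible. Therefore the coefficient of each negative power of $t-\tau$ in $\Gamma'$ is a system of bounded size in $\mathcal E(p-1,r')$ over $K(Z,\tau)$.

At a short tuple, $\Gamma'$ is a value of $F$ against tests of bounded dimension, and so vanishes by Lemma 3.4. Hence these coefficient systems vanish on short tuples, and by hypothesis they vanish identically. Thus *all* values of $\Gamma'$ are regular at $\tau$.

Now expand $f$ as a power series in the indeterminates of the other gaps. Each coefficient is a finite linear combination of values of $\Gamma'$, so it is regular at $\tau$. If $f=f_1/f_2$ with polynomials $f_1,f_2$, then every power of $t-\tau$ dividing $f_2$ also divides $f_1=ff_2$. So $\tau$ is not a pole of $f$.

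**Step 5: The remaining residues.** By Step 4 and the residue theorem,
$$f(0)=-\sum_{c\in\Lambda\cup\{\infty\}}\operatorname{Res}_c\,f(t)\,\frac{dt}t .\tag{8}$$
By (4), the contribution of a term of $\Gamma_2$ to $f$ is a linear combination of entries of $(I-tT'(X))^{-1}$, with coefficients independent of $t$. The matrix $T'(X)$ has no eigenvalue in $K$. This contribution therefore has no pole in $K$ and vanishes at infinity, so it adds nothing to the right side of (8).

For $\Gamma_3$, insert the expansions (7). Then (8) expresses $f(0)$ as the value at the probes of a bounded number of generalized terms, which do not depend on the probes. Each is a term of $\Gamma_3$ with a new scalar from $K$ and with its $t$-factors replaced by rational expressions from (6). In particular, it has at most $p-1$ binary factors.

Now put the *same* generic tuple $W$ into all gaps. Both sides of this identity remain defined. Let
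$$\Sigma'=\{1,\dots,d\}\times\Sigma\times\{1,\dots,d\}.$$
Once its two outer indices are fixed, a probe is described by the word
$$y=(j_0,a_1,i_1)\cdots(j_{m-1},a_m,i_m)\in\Sigma'^*.$$
We claim that $f(0)$, as a function of the $r$ describing words, is a system of bounded size in $\mathcal P(p-1,r)$ over $K(W)$.

Let $Y_b$ be the matrix whose $(j,i)$ entry is the letter $(j,b,i)$. Map a series over $\Sigma'$ with matrix coefficients to the block triangular matrix whose $(g,g')$ block is its coefficient at $y_{g+1}\cdots y_{g'}$. This is a ring homomorphism taking $W_b+Y_b$ to $X_b$. Evaluating a generalized term at the probes thus amounts to substituting $W+Y$ in every segment and reading off the coefficient of the describing words.

Under this substitution, a rational expression defined at $W$ becomes a matrix of unary factors of bounded dimension, since only matrices with invertible constant term are inverted. The same holds for an ordinary unary factor. A binary factor becomes a matrix of binary factors, given by the inverse of
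$$P\otimes I\otimes I-\sum_bL_b\otimes(W_b+Y_b)\otimes I-\sum_bR_b\otimes I\otimes(W_b+Y_b),$$
where the two copies of $Y$ are on different tapes. Its constant part is invertible over $K(W)$. Summing over the indices at the segment boundaries proves the claim.

For short describing words, $f(0)$ vanishes by Lemma 3.4. Since $\mathcal P(p-1,r)\subseteq\mathcal E(p-1,r)$ is testable, it vanishes for all describing words. Finally, $f(0)$ is a power series in $W$. Setting $W=0$ and all indices equal to $1$ turns a probe into the word $a_1\cdots a_m$. This proves (5).

**Step 6: Conclusion.** By (5) and Lemma 4.3, every value of $F$ with $|w_1|>N_0$ is a linear combination of values with shorter first argument. Replacing $w_1$ by a word of length at most $N_0$ gives a system of bounded size in $\mathcal P(p,r-1)$. It vanishes on short tuples, hence identically. So $F=0$. □

**Proof of Theorem 3.1:** Systems without arguments are constants. A system in $\mathcal P(0,r)$ is a rational series of bounded dimension in $w_1\#\cdots\#w_r$, so this class is testable by the classical bound for weighted automata [4].

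Induction on $p$, and for fixed $p$ on $r$, now shows by Propositions 4.4 and 4.5 that all $\mathcal P(p,r)$ and $\mathcal E(p,r)$ are testable. Both proofs compute the new bound from the earlier ones, uniformly in $p$ and $r$. Since $p$ and $r$ are at most the size of the system, we obtain one computable function $b$. □

### 4.4 Formal language issues

**Theorem 4.6** *Given proper two-track grammars $G,G'$ of any degrees, one can decide whether $m_G=m_{G'}$. In particular, equivalence is decidable for two-track grammars that are promised to be unambiguous.*

**Proof:** By Lemma 3.2, $m_G-m_{G'}$ is a system. Evaluate it on all words up to the length given by Theorem 3.1. □

**Corollary 4.7** *Equivalence is decidable for unambiguous equal matrix grammars of degree two, for unambiguous linear grammars, and between grammars of these two kinds.* □

A *storage automaton* is a nondeterministic finite automaton with finitely many pushdowns and queues. Each step reads one input letter and performs at most one operation: it writes a symbol to a store, or deletes a specified symbol from the top or front of a store. All stores are empty at the start and on acceptance. A *phase* is a maximal sequence of operations of the same kind on the same store, ignoring steps without an operation.

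**Corollary 4.8** *Given two storage automata and a number $\ell$, one can decide whether every word has equally many accepting runs with at most $\ell$ phases in both. Hence, equivalence is decidable for unambiguous storage automata with a given bound on the number of phases.*

**Proof:** Attach every step without an operation to the next operation. The trailing steps give a unary factor.

The symbols written in one given phase and deleted in another are consecutive in both phases. They appear in the same order for a queue and in opposite orders for a pushdown. A run thus splits uniquely into at most $\ell^2$ matched pairs of nonempty parts. Whether an arrangement of such pairs obeys the storage discipline does not depend on their lengths.

Fix an admissible arrangement and the states at the boundaries of the parts. Each pair is counted by a binary factor, which simulates its two parts alternately, one operation at a time, and checks that the symbols agree. For a pushdown, it simulates the deleting part backwards. The number of runs is therefore a system, and Theorem 3.1 applies. □

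## 5 An application to learning theory

Let the *size* of a grammar be the total length of its matrices.

**Theorem 5.1** *Let the target be an unambiguous two-track grammar over a known alphabet.*

1. *A teacher who knows the target can algorithmically answer every equivalence query made with an unambiguous two-track grammar, and can supply a shortest counterexample.*
2. *A learner who knows an upper bound on the size of the target can find an unambiguous grammar for its language using finitely many membership queries and no equivalence queries.*

**Proof:** The first assertion follows from the procedure in Theorem 4.6.

For the second, list the finitely many proper two-track grammars within the size bound, up to renaming. By Theorem 3.1, compute a length up to which any two of them with different multiplicities already differ. Query all words up to this length, and output a listed grammar whose multiplicities on these words equal the answers. Such a grammar exists, since the target is listed. Its multiplicities equal those of the target everywhere, so it is correct and unambiguous. □

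**Remark 5.2** The learner needs to know neither the degree nor the ratios, and it never has to decide unambiguity. In contrast to [8, Theorem 5.1], this is not a polynomial-time result.

## 6 Conclusions and prospects

For grammars whose loops write on two tracks, unambiguity can replace evenness in the equivalence problem, whether the dependencies nest or cross. We see three directions for further work.

- The problem for arbitrary linear simple matrix grammars remains open. With three tracks, our proof fails in two places. A pole may locate only one of the other two tracks, so Step 4 need not expose a factor. Moreover, these two tracks may pass through the same gap, where their matrices are not independent.
- Our bound comes from a nested recursion that uses Dickson's lemma. It would be interesting to know whether inequivalent unambiguous equal matrix grammars of degree two always differ on a word of polynomial length.
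- One may ask whether it is decidable if an unambiguous two-track grammar generates an even linear simple matrix language. This would tell when the efficient learner of [8] applies to a given target.
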